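# Approximating Degree-$d$ PTFs Can Require Nearly Maximal Integer Weights (and Limits of the Effective Hilbert Basis Theorem)

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas and Kane proved that every degree-$d$ polynomial threshold function (PTF) on $\{\pm1\}^n$ is $\epsilon$-close to a degree-$d$ PTF with integer coefficients whose squares sum to at most $W(\epsilon,d)\,n^d$. Their bound on $W$ is of Ackermann type. The known lower bounds come from functions of about $\log(1/\epsilon)$ variables, and such functions cannot give more than $\exp(\log^{d+O(1)}(1/\epsilon))$.

We show that these functions are far from the worst case. For $100\le d\le\log^{1/3}(1/\epsilon)$ we prove
$$W(\epsilon,d)\ge 2^{K^{\Omega(d)}},\qquad K=\min\big\{(\log(1/\epsilon))^{2^{d/100}},\ 1/\epsilon\big\}.$$
Thus the exponent of $\log(1/\epsilon)$ must grow exponentially with the degree. We also prove $W(\epsilon,d)\le 2^{(1/\epsilon)^{O(d)}}$. Hence $W(\epsilon,d)=2^{(1/\epsilon)^{\Theta(d)}}$ in this range once $d\ge100\log\log(1/\epsilon)$. For such degrees, approximating an $n$-variable PTF to error $1/n$ can require coefficients $2^{n^{\Omega(d)}}$, which is essentially the cost of representing the worst PTF exactly.

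The construction also applies to the degree-reduction step in the effective Hilbert Basis Theorem of Diakonikolas and Kane. We show that its threshold lies between $K^{\Omega(d)}$ and $(1/\epsilon)^{O(d)}$.

## 1 Introduction

This paper asks how much the integer weights of a polynomial threshold function can be reduced if a small fraction of errors is allowed and the degree is kept. We first recall what is known and then state our results.

### 1.1 Background

A *degree-$d$ PTF* is a function $f=\mathrm{sign}(p)$ on $\{\pm1\}^n$, where $p$ is a real polynomial of degree at most $d$ and $\mathrm{sign}(0)=1$. Every such function has a representation with integer coefficients of size $n^{O(dn^d)}$. For constant $d$ this is tight, by results of Håstad [Hås94] for $d=1$ and Podolskii [Pod09] in general. Much smaller weights suffice for approximation.

**Definition 1.** An *$\epsilon$-approximator* of a degree-$d$ PTF $f$ is a multilinear polynomial $q$ of degree at most $d$, with integer coefficients, such that $\Pr_x[f(x)\ne\mathrm{sign}(q(x))]\le\epsilon$ for uniform $x$. Let $W(\epsilon,d)$ be the least $W$ such that, for every $n$, every degree-$d$ PTF on $n$ variables has an $\epsilon$-approximator with $\sum_T\hat q(T)^2\le Wn^d$.

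Diakonikolas and Kane [DK19, Theorem 5] deduced from their robust Chow theorem that $W(\epsilon,d)$ is finite. The central step of their proof, part of an effective form of Hilbert's Basis Theorem, trades many equations of degree $d$ for one equation of lower degree. Write $Z(\cdot)$ for the set of common zeros in $\{\pm1\}^n$.

**Definition 2.** Let $m(\epsilon,d)$ be the least $m$ with the following property, for every $n$. Suppose that $I$ is an ideal containing every $x_i^2-1$, and that $V$ is a space of polynomials of degree at most $d$ with $V\cap I=\{0\}$ and $\dim V>m$. Then some $P\notin I$ of degree at most $d-1$ satisfies $\Pr[(Z(I)\cap Z(V))\setminus Z(P)]\le\epsilon$.

It is shown in [DK19, Section 3.4] that $m(\epsilon,d)\le(1/\epsilon)^{d^{O(d)}}$.

Both quantities have an obvious source of lower bounds. On fewer than $\log(1/\epsilon)$ variables, error $\epsilon$ means no error at all. For $W$, the exact bounds then give $\exp(\Omega_d(\log^d(1/\epsilon)\log\log(1/\epsilon)))$. For $d=1$ this is right up to the power of the logarithm [DDFS14]. One might therefore expect functions of $\mathrm{polylog}(1/\epsilon)$ variables, with an absolute exponent, to be the hardest in every degree. We show that they are not.

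### 1.2 Our Results

Throughout, logarithms are base 2, implied constants are absolute, and $\epsilon$ is smaller than an absolute constant. We put
$$\ell=\log(1/\epsilon),\qquad K=\min\{\ell^{\,2^{d/100}},\ 1/\epsilon\},$$
and **we always assume $d\le\ell^{1/3}$**.

**Theorem 3 (Main Result).** *For $d\ge100$ there is an explicit degree-$d$ PTF on at most $K$ variables such that each of its $\epsilon$-approximators has a coefficient of absolute value at least $2^{K^{\Omega(d)}}$. Moreover, $W(\epsilon,d)\ge2^{K^{\Omega(d)}}$.*

For fixed $d$, the bound is $\exp(\ell^{\,2^{\Omega(d)}})$, in place of $\exp(\ell^{\,d+o(1)})$. For $d\ge100\log\ell$ we have $K=1/\epsilon$. Taking $\epsilon=1/n$, we obtain $n$-variable PTFs of degree $O(\log\log n)$ that need coefficients $2^{n^{\Omega(d)}}$ even if $2^n/n$ inputs may be misclassified. Since $2^{n^{O(d)}}$ suffices for an exact representation, only the constant in the top exponent could be improved.

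The dependence on $\epsilon$ is also tight in this regime.

**Theorem 4 (Matching Upper Bound).** *For $d\ge1$ we have $W(\epsilon,d)\le2^{(1/\epsilon)^{O(d)}}$. Hence $W(\epsilon,d)=2^{(1/\epsilon)^{\Theta(d)}}$ for $100\log\ell\le d\le\ell^{1/3}$.*

So the Ackermann-type weight bound of [DK19] can be lowered to a single exponential, and for these degrees it can be lowered no further. Degree reduction behaves in the same way.

**Theorem 5 (Degree Reduction).** *For $d\ge100$ we have $m(\epsilon,d)\ge K^{\Omega(d)}$, and for $d\ge1$ we have $m(\epsilon,d)\le(1/\epsilon)^{4d}$. Hence $m(\epsilon,d)=(1/\epsilon)^{\Theta(d)}$ for $100\log\ell\le d\le\ell^{1/3}$.*

### 1.3 Related and Prior Work

Low-weight approximation of halfspaces was initiated by Servedio [Ser07], and a quasi-polynomial bound was proved in [DDFS14]. For higher degrees, Diakonikolas, Servedio, Tan and Wan [DSTW14] obtained weight $2^{(d/\epsilon)^{O(d)}}n^d$, but with polynomials of degree $(d/\epsilon)^{O(d)}$. They also showed that the factor $n^d$ is essentially necessary.

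Podolskii [Pod09, Pod13] proved the exact lower bounds mentioned above. We know of no earlier lower bound on $W(\epsilon,d)$ that goes beyond applying exact bounds to $O(\ell)$ variables.

An algebraic relative of $m(\epsilon,d)$ is the number of degree-$d$ generators of a prime ideal of given height, which Caviglia and De Stefani [CDS21] bounded from above.

### 1.4 Our Techniques

A weight lower bound needs a long chain of constraints on the coefficients. An approximator may ignore any constraint that is enforced only on a rare event, and this appears to limit the length of the chain. We get around this by enforcing a single polynomial identity
$$\sum_G U_G(x)\,G(x)=0.$$
Here the $G$ are fixed polynomials, and the $U_G$ are parts of the polynomial defining the PTF. The identity imposes one constraint for every monomial. By hypercontractivity, if it nearly holds at most points $x$, then all these constraints nearly hold.

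To enforce the identity, we use the polynomial $\sum_GU_G(x)\,\mathrm{val}_G$, where each $\mathrm{val}_G$ is an integer read from fresh input bits. This polynomial vanishes whenever the fresh bits spell out the values $G(x)$. The probability of that event depends on the number of bits in those values, and not on the number of monomials.

It remains to encode a long chain by very few polynomials $G$. We start from a counter that runs through monomials in lexicographic order, in the spirit of [Pod09]. We pack its rules into one polynomial, using monomials in nilpotent variables as addresses. This device comes from constructions of ideals of large projective dimension by Burch [Bur68] and McCullough [McC11]; see also [BMN+11]. Packing creates auxiliary quadrics, which we pack in turn. Each round costs constant degree and takes a square root of the number of polynomials. This is the source of the exponent $2^{\Omega(d)}$.

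For Theorem 4, we show that fixing $\mathrm{poly}(1/\epsilon)$ coordinates makes a polynomial anti-concentrated. The corresponding lemma of [DK19] fixes exponentially many. We compare a polynomial with its successive derivatives, as in Kane's strong anti-concentration [Kan14], and we derive anti-concentration from sensitivity bounds, as in [MNV16].

### 1.5 Organization

Section 2 lists the tools we use. Sections 3, 4 and 5 prove Theorems 3, 4 and 5, respectively. Section 6 discusses what remains open.

## 2 Preliminaries

**Notation.** Probabilities and the norm $\|\cdot\|_2$ refer to the uniform distribution on the cube. For multilinear $p$, we write $\partial_ip$ and $\partial_Tp$ for partial derivatives, and $p_{x_S}$ for the polynomial obtained by fixing the coordinates in $S$. For vectors, $|\cdot|$ is the Euclidean norm.

A *form* is a homogeneous formal polynomial. No relation $x_i^2=1$ is imposed on forms or on the ideals they generate. We write $|G|_1$ for the sum of the absolute values of the coefficients of $G$.

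Since $d\le\ell^{1/3}$, any quantity bounded by $\ell^{O(d^2)}$ is $\epsilon^{-o(1)}$, uniformly in $d$. In particular, $\sqrt\epsilon<9^{-d}/4$.

**Useful Probability Bounds.** The first fact collects two consequences of hypercontractivity [O'D14, Chapter 9].

**Fact 6.**

*(a) If the coordinates of $P:\{\pm1\}^n\to\mathbb R^r$ have degree at most $d$, then $\Pr\big[|P|^2\ge\frac12\mathbf E|P|^2\big]\ge9^{-d}/4$.*

*(b) If $A$ has probability $\mu$ and $x,y$ are $\rho$-correlated, then $\Pr[x,y\in A]\le\mu^{2/(1+|\rho|)}$.*

Part (a) is the Paley–Zygmund inequality together with $\||P|^2\|_2\le\sum_j\|P_j\|_4^2\le3^d\,\mathbf E|P|^2$. It implies that a polynomial of degree at most $d$ that vanishes on all but a $\sqrt\epsilon$ fraction of the cube vanishes on the whole cube.

**Theorem 7 ([Kan14]).** *Let $f$ be a PTF of degree $d\ge2$ on $n>1$ variables. Then*
$$\sum_i\Pr[\text{flipping }x_i\text{ changes }f]\le\sqrt n\,(\log n)^{O(d\log d)}2^{O(d^2\log d)}.$$
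*Flipping each coordinate independently with probability $\delta<1/2$ changes $f$ with probability at most $\sqrt\delta\,(\log(1/\delta))^{O(d\log d)}2^{O(d^2\log d)}$.*

## 3 Main Lower Bound: Proof of Theorem 3

Section 3.1 shows how to replace many forms by few. Section 3.2 applies this to a counter. Section 3.3 builds input digits in which every approximator is effectively linear, and Section 3.4 combines these ingredients.

For $d\ge100$, put $t=\lfloor d/20\rfloor$ and $k=\lceil\ell^{1/3}\rceil$. Let $L\ge1$ be the largest integer such that
$$L\le d/100\qquad\text{and}\qquad M:=k^{5\cdot2^{L-1}}\le\epsilon^{-1/100}.$$
Either $L=\lfloor d/100\rfloor$ or $M^2>\epsilon^{-1/100}$. In both cases $K^{1/200}\le M\le K^{9/10}$. Put $r=\lfloor M/t\rfloor$ and $N=r^t$. Since $5\le t\le M^{1/5}/20$, we have
$$N\ge M^{4t/5}=K^{\Omega(d)}\qquad\text{and}\qquad N\ge M^4.$$

### 3.1 Packing Many Forms into Few

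**Proposition 8.** *Let $\mathcal F$ be a set of at most $M$ integer forms of the same degree $e\ge2$, each with $|F|_1\le3$. There exist at most $M$ new variables $\xi$, a set $\mathcal G$ of at most $L+5k^2$ integer forms, a set $\mathcal M$ of at most $M^2$ multilinear monomials of degree $10L$ in $\xi$, and a monomial $s\in\mathcal M$, with the following properties. Let $\lambda(P)$ be the sum of the coefficients in $P$ of the monomials of $\mathcal M$, which is a polynomial in the old variables. Then:*

1. *$s\cdot(\mathcal F)\subseteq(\mathcal G)$.*
2. *$\lambda$ maps the ideal $(\mathcal G)$ into the ideal $(\mathcal F)$.*
3. *Each $G\in\mathcal G$ has degree at most $e+5$ and $|G|_1\le3M$, and $\prod_G|G|_1\le3^{|\mathcal G|}M^2$.*

*Proof.* We first describe one round. Let $(F_a)_{a\in[\kappa]^5}$ be forms of the same degree, some possibly zero. Introduce variables $\alpha_{h,i},\beta_{h,i}$ for $h\in[5]$ and $i\in[\kappa]$. Write $\alpha^a=\prod_h\alpha_{h,a_h}$, and define $\beta^a$ likewise. Put
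$$G=\sum_a\alpha^aF_a,\qquad s=\prod_h\alpha_{h,1}\beta_{h,1},$$
$$\mathcal N=\{\alpha_{h,i}\beta_{h,j}-\mathbf 1_{i=j}\,\alpha_{h,1}\beta_{h,1}:\ h\in[5],\ (i,j)\ne(1,1)\}.$$
Modulo $(\mathcal N)$ we have $\alpha^{a'}\beta^a\equiv\mathbf 1_{a=a'}\,s$. Hence $\beta^aG\equiv sF_a$, and so $sF_a\in(G,\mathcal N)$.

Let $\lambda$ sum the coefficients of the $\kappa^5$ monomials $\alpha^a\beta^a$. This map is linear over the ring of old variables, so it sends multiples of $G$ into the ideal generated by the $F_a$.

The map $\lambda$ is also a composition of five commuting maps, where the $h$-th sums the coefficients of the monomials $\alpha_{h,i}\beta_{h,i}$. The $h$-th map kills each quadric of $\mathcal N$ in group $h$. It also kills every monomial of degree greater than two in that group. Therefore $\lambda$ kills the ideal $(\mathcal N)$.

Now run $L$ rounds, using $\kappa_j=k^{2^{L-j}}$ in round $j$. Round 1 packs $\mathcal F$, which is possible since $\kappa_1^5=M$. Round $j>1$ packs $\mathcal N_{j-1}$, which is possible since
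$$|\mathcal N_{j-1}|\le5\kappa_{j-1}^2=5\kappa_j^4\le\kappa_j^5.$$
Let $J_0=(\mathcal F)$ and $J_j=(G_1,\dots,G_j,\mathcal N_j)$. By the above, $s_jJ_{j-1}\subseteq J_j$ and $\lambda_j(J_j)\subseteq J_{j-1}$.

Properties 1 and 2 thus hold for $\mathcal G=\{G_1,\dots,G_L\}\cup\mathcal N_L$, $s=s_1\cdots s_L$ and $\lambda=\lambda_1\circ\dots\circ\lambda_L$. The size bounds follow from $|G_j|_1\le3\kappa_j^5$, from $\prod_j\kappa_j^5\le M^2$, and from $10\sum_j\kappa_j\le M$. ∎

### 3.2 A Short Identity with Huge Coefficients

**Proposition 9.** *Let $\Delta=2t+10L$, so that $\Delta\le d/5$. There are a set $\mathcal G$ as in Proposition 8 and two monomials $G_{\rm in},G_{\rm out}$ of degree $\Delta$, in at most $2M+t$ variables altogether, such that the following hold for $\mathcal H=\mathcal G\cup\{G_{\rm in},G_{\rm out}\}$.*

1. *There is an identity $\sum_{G\in\mathcal H}U_GG=0$ with $\deg U_G\le\Delta-\deg G$, with $U_{\rm in}=1$, and with $U_{\rm out}=-2^{N-1}$.*
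2. *For any polynomials $Q_G$ with $\deg Q_G\le\Delta-\deg G$, the constants $Q_{\rm in},Q_{\rm out}$ satisfy*
$$\big|Q_{\rm in}+2^{1-N}Q_{\rm out}\big|\le2M\,\Big\|\sum_{G\in\mathcal H}Q_GG\Big\|_2.$$

*Proof.* Take variables $u_1,\dots,u_t$, and variables $y_{j,i}$ for $j\in[t]$ and $0\le i<r$. For $0\le a<N$ with base-$r$ digits $a_1,\dots,a_t$, least significant first, put
$$Y_a=u_1\cdots u_t\,y_{1,a_1}\cdots y_{t,a_t}.$$
Let $\mathcal F$ consist of the following forms of degree $t$, for $j\in[t]$ and $0\le i\le r-2$:
$$F_{j,i}=u_{j+1}\cdots u_t\,\big(y_{1,r-1}\cdots y_{j-1,r-1}\,y_{j,i}-2\,y_{1,0}\cdots y_{j-1,0}\,y_{j,i+1}\big).$$
These are the rules for adding one to a counter, and there are at most $tr\le M$ of them.

If a monomial multiple of $F_{j,i}$ involves any of $Y_0,\dots,Y_{N-1}$, then it equals $Y_a-2Y_{a+1}$ for some $a$. Every $a<N-1$ arises in this way. It follows that $Y_0-2^{N-1}Y_{N-1}\in(\mathcal F)$. It also follows that $(\mathcal F)$ is killed by the linear functional $\phi$ that sends $Y_a$ to $2^{-a}$ and all other monomials to zero.

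Apply Proposition 8, and put $G_{\rm in}=sY_0$ and $G_{\rm out}=sY_{N-1}$. Then $G_{\rm in}-2^{N-1}G_{\rm out}\in(\mathcal G)$. Taking homogeneous parts of degree $\Delta$ gives part 1.

For part 2, let $\gamma=\sum_GQ_GG$. Since $\phi\circ\lambda$ kills $(\mathcal G)$, we have
$$Q_{\rm in}+2^{1-N}Q_{\rm out}=\phi(\lambda(\gamma))=\sum_{\mu\in\mathcal M}\sum_a2^{-a}\cdot(\text{coefficient of }\mu Y_a\text{ in }\gamma).$$
The monomials $\mu Y_a$ are distinct, multilinear and of degree $\Delta\ge\deg\gamma$. Reducing by $x_i^2=1$ lowers the degree of every monomial it changes. Hence the coefficients above are Fourier coefficients of $\gamma$. By Cauchy–Schwarz, the sum has absolute value at most $\sqrt{4|\mathcal M|/3}\,\|\gamma\|_2\le2M\|\gamma\|_2$. ∎

### 3.3 Reduction to Approximators that are Linear in the Digits

Let $E$ be a set of at most $\ell/6$ *digits*, each with a *length* $D_e\in(2d/3,d]$. Digit $e$ owns two *blocks* of $D_e$ fresh input bits each. Writing $\pi_e,\pi'_e$ for the products of the bits in these two blocks, we set
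$$z_e=(\pi_e+\pi'_e)/2\in\{-1,0,1\}.$$
Let $w$ denote all the fresh bits and $x$ all other inputs. The *pattern* of $w$ is the vector of its $2|E|$ block parities. Each pattern has probability $4^{-|E|}\ge\epsilon^{1/3}$.

Call two multilinear monomials in $w$ *equivalent* if their symmetric difference is a union of blocks. Grouping terms by equivalence class splits a multilinear polynomial $q(x,w)$ into *components*.

**Claim 10.** *There is a group $H$ of $\epsilon^{-o(1)}$ pattern-preserving sign changes of $w$ with the following property. Every component of a multilinear polynomial $q$ of degree at most $d$ equals $\mathbf E_{\sigma\in H}[\chi(\sigma)\,q(x,\sigma w)]$, where $\chi$ is any monomial in the corresponding class.*

*Proof.* There are at most $R=(d\ell)^{2d}$ monomials in $w$ of degree at most $2d$ that are not unions of blocks. Each takes the value $-1$ on half of all pattern-preserving sign changes. Choosing greedily, we find at most $\log R+1$ sign changes such that each of these monomials is $-1$ on one of them. They generate a group $H$ of size at most $2R$.

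Two monomials of degree at most $d$ now give the same character of $H$ exactly when they are equivalent. The claim follows from orthogonality of characters. ∎

**Lemma 11.** *Let $p=\sum_eP_e(x)z_e$ with $\deg P_e\le d-D_e$, and let $q$ be an $\epsilon$-approximator of $\mathrm{sign}(p)$. Then there are polynomials $Q_e(x)$ of degree at most $d-D_e$, each of whose coefficients is a sum of two coefficients of $q$, such that all but a $\sqrt\epsilon$ fraction of the points $x$ satisfy*
$$\sum_ev_eP_e(x)>0\ \Longrightarrow\ \sum_ev_eQ_e(x)>0\qquad\text{for all }v\in\{-1,0,1\}^E.\tag{1}$$

*Proof.* Any two blocks together have more than $d$ bits. By Claim 10, the average of $q$ over $H$ therefore has the form
$$\bar q=R(x)+\sum_e\big(R_e(x)\pi_e+R'_e(x)\pi'_e\big),$$
where $R_e$ and $R'_e$ have degree at most $d-D_e$. Put $Q_e=R_e+R'_e$.

Call $x$ *good* if $\Pr_w[\mathrm{sign}(q)\ne\mathrm{sign}(p)]<\epsilon^{1/3}/|H|$. By Markov's inequality, the fraction of points that are not good is at most $\epsilon^{2/3}|H|\le\sqrt\epsilon$.

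Fix a good $x$. The strings $w$ with a given pattern split into $H$-orbits of size $|H|$, and at least one of these orbits contains no error. Averaging over that orbit shows that $\mathrm{sign}(\bar q)=\mathrm{sign}(p)$ on the pattern.

Suppose that $\sum_ev_eP_e(x)>0$. Averaging $\bar q$ over the patterns with $z=v$ gives $R+\sum_ev_eQ_e\ge0$. Averaging over those with $z=-v$ gives $R-\sum_ev_eQ_e<0$. Subtracting proves (1). ∎

We combine digits into integers as follows. Let $G$ be an integer-valued function of $x$ with $|G(x)|\le B_G$. A *register for $G$* is a set $E_G$ of digits that contains, for each integer $0\le i\le\log B_G$, six digits with *place value* $c_e=2^i$. Its value is
$$\mathrm{val}_G(z)=\sum_{e\in E_G}c_ez_e.$$

### 3.4 Completing the Proof

Take $\mathcal H$ and the $U_G$ from Proposition 9, and regard their variables as the input bits $x$. Give each $G\in\mathcal H$ a register with $B_G=|G|_1$ and with digits of length $d-(\Delta-\deg G)$. Let $B=\sum_G|G|_1\le3M|\mathcal H|$, and let $b$ be the least integer with $2^b>10MB$. Add digits $z_0,\dots,z_b$ of length $d$.

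Since $|\mathcal H|=O(\ell^{2/3})$, property 3 of Proposition 8 bounds the total number of digits by $14\log M+o(\ell)\le\ell/6$. Our function is $f=\mathrm{sign}(p)$, where
$$p=\sum_{i=0}^b2^iz_i+2^{b+1}\sum_{G\in\mathcal H}U_G(x)\,\mathrm{val}_G(z).$$
It has degree at most $d$, and it has at most $2M+t+d\ell\le3M\le K$ variables.

Let $q$ be an $\epsilon$-approximator of $f$, and take the $Q_e$ from Lemma 11. In each register fix a digit of place value 1, and call its polynomial $Q_G$. Then $\deg Q_G\le\Delta-\deg G$. Digits of length $d$ have constant polynomials, so $Q_0,\dots,Q_b,Q_{\rm in},Q_{\rm out}$ are integers.

Put $\tau=Q_0$. By (1) we have $\tau\ge1$ and $Q_i>Q_0+\dots+Q_{i-1}$. Since $U_{\rm in}=1$, (1) also gives
$$Q_{\rm in}>Q_0+\dots+Q_b\ge2^b\tau.\tag{2}$$

Fix an $x$ satisfying (1). Let $v\in\{-1,0,1\}^E$ be supported on the registers, with $\sum_GU_G(x)\,\mathrm{val}_G(v)=0$. Apply (1) to $v$ and to $-v$, each with the digit $z_0$ set to 1. This gives
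$$\Big|\sum_ev_eQ_e(x)\Big|\le\tau.\tag{3}$$

We use (3) twice. First, within a register, two digits of place value 1 cancel each other, and a digit of place value $2c$ cancels two digits of place value $c$. Induction on $c_e$ gives
$$|Q_e(x)-c_eQ_G(x)|\le(2c_e-1)\tau\qquad\text{for all }e\in E_G.$$

Second, let $v$ write each $|G(x)|$ in binary in its register, with the sign of $G(x)$. Then $\mathrm{val}_G(v)=G(x)$, so (3) applies by part 1 of Proposition 9. We obtain
$$\Big|\sum_GQ_G(x)G(x)\Big|\le\tau+2\tau\sum_G|G(x)|\le3B\tau.$$

This holds for all but a $\sqrt\epsilon$ fraction of the points $x$. By Fact 6(a), $\|\sum_GQ_GG\|_2\le5B\tau$. Part 2 of Proposition 9 now gives
$$|Q_{\rm in}+2^{1-N}Q_{\rm out}|\le10MB\tau\le(2^b-1)\tau.$$
Together with (2), this forces $|Q_{\rm out}|\ge2^{N-1}$. So $q$ has a coefficient of absolute value at least $2^{N-2}$.

Finally, $N\ge M^4$ gives $W(\epsilon,d)\ge4^{N-2}/(3M)^d\ge2^N$. This completes the proof of Theorem 3. ∎

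## 4 Matching Upper Bound: Proof of Theorem 4

### 4.1 A Sampling Lemma

A *$k$-cube* is the image of a map $\{\pm1\}^k\to\{\pm1\}^n$ of the form $x_i=\sigma_iz_{h(i)}$, with signs $\sigma_i$ and a function $h:[n]\to[k]$. In this section $k$ is arbitrary. On a $k$-cube, every polynomial of degree at most $d$ is a combination of at most $D_k=(k+1)^d$ fixed monomials in $z$. Random cubes of this kind are familiar from local testing and decoding [BSS17].

**Lemma 12.** *Let $1\le R\le\epsilon^{-7}$. Consider a finite family of events such that, for all $k$, every $k$-cube meets at most $RD_k^2$ of them. Then we can discard at most $R\epsilon^{-o(1)}$ of the events so that the probabilities of the others sum to at most $\epsilon$.*

*Proof.* Let $A$ have probability $\mu\ge2^{-j}$, where $j\ge1$. Put $k=j^2$, and choose $\sigma$ and $h$ uniformly. Let $X$ be the fraction of points $z$ whose image lies in $A$, so that $\mathbf EX=\mu$.

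The images of $z$ and $z'$ are $\rho$-correlated, with $\rho=\langle z,z'\rangle/k$. By Fact 6(b),
$$\mathbf EX^2\le\mu^2\,\mathbf E_{z,z'}\,e^{2|\rho|\ln(1/\mu)}\le2\mu^2e^{2\ln^2(1/\mu)/k}\le6\mu^2.$$
So the random cube meets $A$ with probability at least $1/6$. It follows that at most $6R(j^2+1)^{2d}$ of the events have probability at least $2^{-j}$.

Discard these events for $j=j_0:=\lceil\log R+2\ell\rceil$. The remaining probabilities sum to at most
$$\sum_{j>j_0}2^{1-j}\cdot6R(j^2+1)^{2d}\le\epsilon^{2-o(1)}\le\epsilon.\qquad∎$$

### 4.2 Anti-Concentration after Fixing Few Coordinates

**Lemma 13.** *Let $P$ be a vector-valued multilinear polynomial of degree at most $d$. There is a set $S$ of at most $\epsilon^{-7}$ coordinates such that, with probability at least $1-5\epsilon$,*
$$\sum_{i\notin S}|\partial_iP(x)|^2\le\epsilon^{-12}|P(x)|^2.$$

*Proof.* The proof has three steps.

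*Step 1: $|P|$ has few typical scales.* Consider the events $2^{j-1}<|P|\le2^j$ for $j\in\mathbb Z$. Suppose that a $k$-cube meets $g$ of them whose indices $j$ have the same parity. This gives $g$ nonzero values of $P$, each more than twice as long as the previous one. Their $2^g$ subset sums are therefore distinct.

Each subset sum is a combination of at most $D_k$ fixed vectors, with integer coefficients in $[-g,g]$. Thus $2^g\le(2g+1)^{D_k}$, which gives $g\le4D_k^2$. By Lemma 12, there is a set $\Theta$ of $\epsilon^{-o(1)}$ numbers, including 0, such that with probability at least $1-\epsilon$,
$$\theta/2\le|P(x)|\le\theta\quad\text{for some }\theta\in\Theta.\tag{4}$$

*Step 2: a typical point has few large derivatives.* Put $\Gamma=\epsilon^{-6}$ and
$$\Phi(x)=\sum_i\min\{1,\ |\partial_iP(x)|^2/|P(x)|^2\},$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. We claim that $\Pr[\Phi>\Gamma]\le4\epsilon$.

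Let $J$ contain each coordinate independently with probability $\epsilon^3$, and obtain $y$ from $x$ by resampling the coordinates in $J$. Put $\nu=\mathbf E[\,|P(y)|^2\mid x,J\,]$. Given $J$ and the coordinates outside $J$, the sum $\sum_{i\in J}|\partial_iP(x)|^2$ has mean at most $d\nu$. Hence this sum is at most $d\nu/\epsilon$, except with probability $\epsilon$.

If $\Phi(x)>\Gamma$, then by Chebyshev's inequality the terms of $\Phi(x)$ with $i\in J$ sum to at least $\epsilon^{-3}/2$, except with probability $4\epsilon^3$. When both of these bounds and (4) hold, we have $\nu>8|P(x)|^2\ge2\theta^2$. This includes the case $P(x)=0$. Fact 6(a) then gives $|P(y)|>\theta$ with conditional probability at least $9^{-d}/4$. Therefore
$$\Pr[\Phi>\Gamma]\le3\epsilon+4\cdot9^d\sum_{\theta\in\Theta}\Pr\big[|P(x)|\le\theta<|P(y)|\big].$$
Apply Theorem 7 to the degree-$2d$ PTF $\mathrm{sign}(\theta^2-|P|^2)$. It bounds each term of the sum by $\epsilon^{3/2-o(1)}$, which proves the claim.

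*Step 3: the large derivatives lie in a fixed small set.* Let $A_i$ be the event that $\Phi\le\Gamma$ and $|\partial_iP|^2>\Gamma|P|^2$. Suppose that a $k$-cube contains a point $x^i\in A_i$ for each $i$ in a set $X$.

For distinct $i,j\in X$, draw an arc from $i$ to $j$ if $|\partial_jP(x^i)|>|P(x^i)|$. All out-degrees are at most $\Gamma$. Hence there is an independent set $X'\subseteq X$ of size at least $|X|/(2\Gamma+1)$. Consider the matrix
$$C_{ij}=\frac{\langle\partial_jP(x^i),\,\partial_jP(x^j)\rangle}{|\partial_iP(x^i)|\;|\partial_jP(x^j)|}\qquad(i,j\in X').$$
Up to a scaling of the rows, each column lists values of a polynomial of degree at most $d$ on the $k$-cube. So $\mathrm{rank}\,C\le D_k$.

The diagonal entries of $C$ equal 1. By independence, the squares of the other entries in row $i$ sum to at most $\Gamma|P(x^i)|^2/|\partial_iP(x^i)|^2\le1$. Thus
$$\mathrm{rank}\,C\ge(\mathrm{tr}\,C)^2/\|C\|_F^2\ge|X'|/2,$$
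and so $|X|\le2(2\Gamma+1)D_k$.

Apply Lemma 12 to the events $A_i$, and let $S$ be the set of discarded indices. Then $|S|\le\epsilon^{-7}$. With probability at least $1-5\epsilon$, we have $\Phi\le\Gamma$ and no $A_i$ with $i\notin S$ occurs. In that case $\sum_{i\notin S}|\partial_iP|^2\le\Gamma\Phi|P|^2\le\Gamma^2|P|^2$. ∎

**Proposition 14.** *For every multilinear $p$ of degree at most $d$ there is a set $S$ of at most $d\epsilon^{-7}$ coordinates such that*
$$\Pr_x\big[\,|p(x)|\ge\epsilon^{8d}\|p_{x_S}\|_2\,\big]\ge1-(5d+1)\epsilon.$$

*Proof.* Start with $S_0=\emptyset$. Given $S_j$, let $P_j$ be the vector of all $\partial_Tp$ with $|T|=j$ and $T\cap S_j=\emptyset$. Obtain $S_{j+1}$ by adding to $S_j$ the set that Lemma 13 provides for $P_j$. Then
$$|P_{j+1}|^2\le\sum_{i\notin S_{j+1}}|\partial_iP_j|^2\le\epsilon^{-12}|P_j|^2,$$
except with probability $5\epsilon$. Put $S=S_d$. Except with probability $5d\epsilon$,
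$$\sum_{|T|=j,\ T\cap S=\emptyset}(\partial_Tp(x))^2\le\epsilon^{-12d}p(x)^2\qquad\text{for all }0\le j\le d.\tag{5}$$

Now fix $x_S$. Let $g=p_{x_S}$, and let $a_i$ be the norm of the degree-$i$ part of $g$. Choose $j$ to maximize $a_j\epsilon^{-j}$. Then $a_i\le\epsilon a_j$ for $i>j$, and $\|g\|_2\le\sqrt{d+1}\,\epsilon^{-d}a_j$. Moreover,
$$\mathbf E\sum_{|T|=j}(\partial_Tg-\hat g(T))^2=\sum_{i>j}\binom ija_i^2\le2^{d+1}\epsilon^2a_j^2.$$
By Markov's inequality and the triangle inequality, the left side of (5) is at least $a_j^2/4$ for this $j$, except with probability $\epsilon$. When this bound and (5) both hold,
$$\|g\|_2\le2\sqrt{d+1}\,\epsilon^{-7d}|p(x)|\le\epsilon^{-8d}|p(x)|.\qquad∎$$

### 4.3 Completing the Proof

We now combine the classical linear programming bound on weights with rounding, as in [Ser07].

Let $f=\mathrm{sign}(p)$. After adding a tiny positive constant, we may assume that $p$ has no zero on the cube. Take $S$ from Proposition 14, and write $p=\sum_{T\subseteq S}x^Tp_T$, where each $p_T$ involves only the other variables.

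For each $j\le d$, choose an orthonormal basis for the span of the degree-$j$ parts of the $p_T$. Together these bases form an orthonormal family $(\psi_i)$. Let $\mathcal U$ be the span of the orthonormal functions $x^T\psi_i$ with $T\subseteq S$ and $|T|+\deg\psi_i\le d$. Then $p\in\mathcal U$, and
$$D:=\dim\mathcal U\le(d+1)(|S|+1)^{2d}=\epsilon^{-O(d)}.$$

For $q\in\mathcal U$ and $\rho\in\{\pm1\}^S$, write $q_\rho=\sum_iq_i(\rho)\psi_i$. Each $q_i(\rho)$ is a linear function of the $D$ coordinates of $q$, with coefficients in $\{0,\pm1\}$. For each $\rho$, choose among the linear functions $\pm q_i(\rho)$ the one that is largest at $q=p$, and call it $\kappa_\rho(q)$. Then $0<\kappa_\rho(p)\le\|p_\rho\|_2$.

Put $B=\lceil4D\epsilon^{-8d-1}\rceil$ and $n_{\rho,i}=\lfloor Bp_i(\rho)/\kappa_\rho(p)\rfloor$. Consider the linear system
$$\kappa_\rho(q)\ge1,\qquad|Bq_i(\rho)-n_{\rho,i}\,\kappa_\rho(q)|\le\kappa_\rho(q)\qquad\text{for all }\rho,i.$$
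A positive multiple of $p$ satisfies it. It has $D$ unknowns and integer coefficients of absolute value at most $3B$. By Cramer's rule, applied to a minimal face of the feasible region, it has a solution $q$ whose coordinates are at most $(3BD)^D$ in absolute value. Hence $\|q\|_2\le2^{\epsilon^{-O(d)}}$.

For every $\rho$, this solution satisfies
$$\Big\|\frac{q_\rho}{\kappa_\rho(q)}-\frac{p_\rho}{\kappa_\rho(p)}\Big\|_2\le\frac{2\sqrt D}B\le\frac{\epsilon^{8d+1}}2.$$
By Proposition 14 and Markov's inequality, $f(x)q(x)\ge\epsilon^{8d}/2$ except with probability $(5d+2)\epsilon$.

Multiply $q$ by $4\epsilon^{-8d-1}(n+1)^{d/2}$, and round each Fourier coefficient to the nearest integer. The rounding error has norm at most $(n+1)^{d/2}$. So its absolute value exceeds $(n+1)^{d/2}/\epsilon$, which is half the scaled margin, with probability at most $\epsilon^2$.

We obtain a $(5d+3)\epsilon$-approximator whose squared coefficients sum to at most $2^{\epsilon^{-O(d)}}n^d$. Running the argument with $\epsilon^2$ in place of $\epsilon$ proves Theorem 4. ∎

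## 5 Application to Degree Reduction: Proof of Theorem 5

### 5.1 The Lower Bound

We use the parameters $t,r,L,M,N$ of Section 3. Take variables $u_j$ and $y_{j,i}$, for $j\in[t]$ and $i\in[r]$, and apply Proposition 8 to $\mathcal F=\{u_jy_{j,i}\}$. Put
$$G_*=s\cdot(u_1+\dots+u_t),\qquad\mathcal H=\mathcal G\cup\{G_*\},\qquad\Delta=\deg G_*+t\le d/5.$$
For $a\in[r]^t$, let $y^a=\prod_jy_{j,a_j}$. Since $y^a(u_1+\dots+u_t)\in(\mathcal F)$, there is an identity $\sum_{G\in\mathcal H}U^a_GG=0$ with $U^a_*=y^a$ and $\deg U^a_G\le\Delta-\deg G$.

This time we realize the variables as affine functions of the input bits $x$. Each $y_{j,i}\in\{0,1\}$ is read from one bit. Each $u_j$ and each $\xi_i$ is the number of $-1$'s in its own group of $d$ bits. Give each $G\in\mathcal H$ a register with $B_G=|G|_1d^{\deg G}$ and with digits of length $d-(\Delta-\deg G)$. There are at most $12\log M+o(\ell)\le\ell/6$ digits.

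Call a pattern *null* if all registers have value zero. Define
$$A=\{(x,w):\ \text{the pattern of }w\text{ is null, or }\mathrm{val}_G(z)=G(x)\text{ for all }G\}.$$
The polynomials $p_a=\sum_GU^a_G(x)\,\mathrm{val}_G(z)$ have degree at most $d$ and vanish on $A$.

For each $a$, choose an input $\omega_a$ as follows. It has $u=\xi=0$ and $y_{j,i}=\mathbf 1_{i=a_j}$. One digit of place value 1 in the register of $G_*$ equals 1, and all other digits equal 0. Then $p_a(\omega_{a'})=\mathbf 1_{a=a'}$.

Let $I$ be the ideal of all polynomials that vanish on $A$ and at every $\omega_a$, and let $V$ be the span of the $p_a$. Then $V\cap I=\{0\}$, $\dim V=N$, and $Z(I)\cap Z(V)=A$. The following lemma therefore gives $m(\epsilon,d)\ge N=K^{\Omega(d)}$.

**Lemma 15.** *If $\deg P\le d-1$ and $\Pr[A\setminus Z(P)]\le\epsilon$, then $P\in I$.*

*Proof.* We may take $P$ to be multilinear. The set $A$ is invariant under $H$. By Claim 10, each component of $P$ is nonzero on a subset of $A$ of probability at most $|H|\epsilon$. It suffices to show that each component lies in $I$, so from now on $P$ denotes one component.

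Whether $P(x,w)=0$ depends only on $x$ and the pattern of $w$. Hence, for all but a fraction $|H|\epsilon^{2/3}\le\sqrt\epsilon$ of the points $x$, we have $P(x,w)=0$ whenever $(x,w)\in A$. By Fact 6(a), $P$ vanishes on null patterns for every $x$.

Write the $w$-monomials of $P$ as $w^T\prod_{\beta\in X}\pi_\beta$, where $T$ is fixed and $X$ ranges over a family of sets of blocks. Each block has more than $2d/3$ bits, so any two members of the family differ in at most two blocks. We claim that one of the following holds:

* (i) all members agree outside some three blocks;
* (ii) after changing $T$, every member has at most one element.

If no two members differ in two blocks, then (i) holds. Otherwise, change $T$ so that two members are $\{\beta\}$ and $\{\beta'\}$. Every other member then contains both or neither of $\beta,\beta'$, and at most one further block. If at most one further block occurs in the whole family, then (i) holds. Otherwise, take two members with different further blocks. They must agree on $\{\beta,\beta'\}$, and by changing $T$ we may assume that they contain neither. A member containing both $\beta$ and $\beta'$ would differ from one of these two in at least three blocks. So (ii) holds.

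**Case (i).** Whether $P=0$ depends only on $x$ and three parities. Any values of three parities extend to a null pattern: they involve at most three digits, and each of these can be cancelled by an unused digit of the same register and place value. So $P=0$.

**Case (ii).** Here $P=w^T\big(R+\sum_e(R_e\pi_e+R'_e\pi'_e)\big)$, with coefficients depending on $x$. The patterns with $z=0$ give $R=0$ and $R_e=R'_e$. So $P=w^T\sum_eQ_e(x)z_e$, where $Q_e=2R_e$.

The monomials $w^T\pi_e$ and $w^T\pi'_e$ differ in $2D_e$ variables, so one of them has degree at least $D_e$. Hence $\deg Q_e\le d-1-D_e$. The cancellations within a register that we used in Section 3.4 are null patterns, and they give $Q_e=c_eQ_G$ for $e\in E_G$. Thus
$$P=w^T\sum_GQ_G(x)\,\mathrm{val}_G(z),\qquad\deg Q_G\le\Delta-\deg G-1.$$
Now $\sum_GQ_G(x)G(x)$ vanishes for all but a $\sqrt\epsilon$ fraction of the points $x$, and therefore for all $x$. So $P$ vanishes on $A$.

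It remains to treat the points $\omega_a$, where $P=\pm Q_*$. Fix a Boolean value of $y$, and average the identity $\sum_GQ_GG=0$ over permutations within each group of $d$ bits. By Minsky–Papert symmetrization, each $Q_G$ becomes a polynomial $\bar Q_G(u,\xi)$ of no larger degree. Its value at $u=\xi=0$ is unchanged.

The polynomial $\sum_G\bar Q_GG$ has degree less than $d$ and vanishes whenever all of $u,\xi$ lie in $\{0,\dots,d\}$. So it is zero as a formal polynomial in $u$ and $\xi$. Apply $\lambda$ to it. Every monomial of $\mathcal M$ has the same degree as $s$, so Proposition 8 shows that
$$\bar Q_*(u,0)\,(u_1+\dots+u_t)$$
lies in the ideal generated by the $u_jy_{j,i}$, with our value of $y$ substituted. If $y_{j,i}=0$ for all $i$, then the coefficient of $u_j$ gives $\bar Q_*(0,0)=0$.

So the restriction of $Q_*$ to $u=\xi=0$ is a multilinear polynomial in $y$ that vanishes whenever a row of $y$ is zero. Each of its monomials must then meet all $t$ rows. Its degree is at most $t-1$, so it is zero. Hence $P(\omega_a)=0$ for every $a$. ∎

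### 5.2 The Upper Bound

Let $I$ and $V$ be as in Definition 2, and suppose that no suitable $P$ exists. Put $A=Z(I)\cap Z(V)$. Let $V^*$ be the space of all multilinear polynomials of degree at most $d$ that vanish on $A$. Then $V$ embeds in $V^*/(V^*\cap I)$. Let $S$ be the set of coordinates $i$ with $\partial_iV^*\not\subseteq I$.

A generic $q\in V^*$ has $\partial_iq\notin I$ for every $i\in S$. By our assumption, $\Pr[q=0,\ \partial_iq\ne0]>\epsilon$ for these $i$. So flipping any $i\in S$ changes the degree-$2d$ PTF $\mathrm{sign}(-q^2)$ with probability more than $\epsilon$.

If $|S|\ge\epsilon^{-3}$, keep $\lceil\epsilon^{-3}\rceil$ coordinates of $S$ free and fix all others at random. Theorem 7 then gives $\epsilon^{-2}\le\epsilon^{-3/2-o(1)}$, which is false. Hence $|S|<\epsilon^{-3}$.

For $i\notin S$, the map $q\mapsto q-x_i\partial_iq$ removes the variable $x_i$, sends $V^*$ into itself, and is the identity modulo $I$. Applying all these maps shows that every element of $V^*$ is congruent modulo $I$ to a polynomial of degree at most $d$ in the variables of $S$. Therefore $\dim V\le(|S|+1)^d\le\epsilon^{-4d}$. This completes the proof of Theorem 5. ∎

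## 6 Conclusions and Open Problems

We determined $\log\log W(\epsilon,d)$ and $\log m(\epsilon,d)$ up to constant factors for $100\log\log(1/\epsilon)\le d\le\log^{1/3}(1/\epsilon)$. Both are $\Theta(d\log(1/\epsilon))$.

For constant $d$ our bounds do not match. We expect the lower bounds to have the right form there, with exponent $2^{\Theta(d)}$ on $\log(1/\epsilon)$.

We have not optimized constants, and our construction gives nothing new for small degrees such as $d=2$. It would be interesting to find the first degree at which functions of $O(\log(1/\epsilon))$ variables stop being the hardest. Our proof also relies on the approximator having degree at most $d$. How much weight can be saved by allowing degree $d+O(1)$, or $2d$?
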